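# A DICHOTOMY FOR MONOTONE INCLUSIONS WITH SCALAR LINEAR COUPLING, WITH APPLICATION TO THE MONOTONE YOSIDA VARIATIONAL INCLUSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine which systems of monotone inclusions can be solved by iteration. The systems consist of finitely many independently chosen maximal monotone operators on a real Hilbert space, linked by linear equations with scalar coefficients and accessed through their resolvents. If the coefficients satisfy an explicit semidefinite condition, a Halpern process converges strongly on every solvable instance, with a polynomial residual bound independent of the dimension. Otherwise, in infinite dimensions no deterministic process converges even weakly to a solution on all solvable instances. In finite dimensions, bounded approximate solutions then require a number of evaluations exponential in the dimension. As an application, we treat the monotone Yosida variational inclusion with parameter $\lambda$ and a continuous $\gamma$-strongly monotone single-valued part. In infinite dimensions, it admits a deterministic process converging to a solution on all solvable instances exactly when $\gamma\lambda\ge1$.

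*Key words and phrases.* Halpern iteration; system of monotone inclusions; Yosida variational inclusion; strong convergence; impossibility theorem.

*Mathematics Subject Classification:* 47H05, 47H09, 47J25, 03E15.

## 1. Introduction

Let $H$ be a real Hilbert space and $B:H\to2^H$ a maximal monotone operator. For $\lambda>0$, we write $R^B_\lambda=(I+\lambda B)^{-1}$ for its resolvent and $Y^B_\lambda=(I-R^B_\lambda)/\lambda$ for its Yosida approximation.

**Definition 1.1.** Let $\gamma,\alpha>0$. A mapping $T:H\to H$ is called

(i) nonexpansive, if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$;

(ii) $\gamma$-strongly monotone, if $T-\gamma I$ is monotone;

(iii) $\alpha$-inverse strongly monotone, if $I-2\alpha T$ is nonexpansive.

In 1967, Halpern [11] proposed an anchored iteration which needs no compactness assumption. Wittmann later proved the following form of its convergence theorem.

**Theorem 1.2.** [22] *Let $T:H\to H$ be nonexpansive with a fixed point. Let $\beta_n\in(0,1)$ satisfy $\beta_n\to0$, $\sum\beta_n=\infty$ and $\sum|\beta_{n+1}-\beta_n|<\infty$. Then $x_{n+1}=\beta_nu+(1-\beta_n)Tx_n$, with $x_0=u$, converges strongly to the fixed point nearest to $u$.*

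This theorem has been adapted to many problems assembled from several operators. In 2018, Rahaman et al. [18] studied a split form of the Monotone Yosida Variational Inclusion Problem (MYVIP)
$$0\in g(x)+B(x)-Y^B_\lambda(x).\tag{1.1}$$
In 2022, Abass and Mebawondu [1] combined (1.1), for inverse strongly monotone $g$, with minimization and fixed point problems. They stated a strong convergence theorem for a Halpern process, based on the assertion that $R^B_\lambda[I+\lambda(Y^B_\lambda-g)]$ is averaged.

**Remark 1.3.** That assertion is false. Take $H=\mathbb C$, $Bx=ix$, $g=0$ and $\lambda=1$. The mapping is then multiplication by $1-i/2$, which increases distances.

One may ask whether a different algorithm solves (1.1) and, more generally, which problems built from monotone operators have a convergent algorithm at all.

We call a linear subspace $L\subset\mathbb R^m\times\mathbb R^m$ a *pattern*. Let $L(H)=L\otimes H$ be the set of $(x,v)\in H^m\times H^m$ satisfying the linear equations that define $L$. An *instance* is a list $B_1,\dots,B_m$ of maximal monotone operators on $H$, and the problem is to
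$$\text{find }(x,v)\in L(H)\text{ such that }v_j\in B_jx_j,\quad j=1,\dots,m.\tag{1.2}$$
This covers inclusions formed from sums, differences, scalar multiples, inverses and compositions, as well as common solutions of finitely many such inclusions. Minimization problems enter through subdifferentials. Nonexpansive and inverse strongly monotone mappings on $H$ enter through a linear change of variables (Lemma 2.1).

Many sufficient conditions for solving (1.2) are known. In 1983, Spingarn [21] treated $L=V\times V^\perp$. Attouch et al. [4] and Combettes [9] developed splitting methods for monotone couplings. Recently, Alcantara et al. [3] allowed semimonotone operators, and Qu et al. [17] treated compositions under a small-gain condition. In the negative direction, Ryu [19] proved an impossibility theorem for frugal splittings without lifting; see also the characterization of averaged frugal splittings in [2]. These last results concern algorithms of a prescribed form. To our knowledge, no necessary and sufficient condition on $L$ was known for unrestricted algorithms. We use the following notion, in the spirit of [6, 16].

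**Definition 1.4.** A *process* is a deterministic rule which, after receiving $n$ answers, produces a point $z^n\in L(H)$ and a new query $(j,\mu,y)$, where $\mu>0$ and $y\in H$. The answer to this query is $R^{B_j}_\mu y$. The rule may be any function of the previous answers. No continuity, measurability or bound on memory is required.

An algorithm making finitely many queries per step is a process, since outputs may be repeated. Our criterion is as follows.

**Definition 1.5.** Let $L$ be a pattern. An index $i\in\{1,\dots,m\}$ is

(i) *loose*, if for some Hilbert space $E$ there is $(x,v)\in L(E)$ with $\langle x_j,v_j\rangle\ge0$ for all $j$ and $\langle x_i,v_i\rangle>0$;

(ii) *binding*, if for some Hilbert space $E$ there is $(x,v)\in L^\perp(E)$ with $\langle x_j,v_j\rangle\le0$ for all $j$ and $(x_i,v_i)\ne0$.

The pattern is *admissible* if no index is both loose and binding.

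Only the Gram matrix of the $2m$ vectors matters. Thus $E=\mathbb R^{2m}$ suffices, and admissibility is decided by $2m$ semidefinite feasibility problems.

**Remark 1.6.** Admissibility differs from monotonicity in a weighted product space. Consider three systems.

(a) $0\in x_1+B_1x_1$ and $x_1\in B_2x_2$. No index is loose, so the pattern is admissible. However, no positive weights make $d_1x_1v_1+d_2x_2v_2$ nonpositive on $L$.

(b) $0\in B_1x_1$ and $x_1\in x_2+B_2x_2$. Only the index $2$ is loose, and it is not binding. The pattern is admissible.

(c) $0\in B_1x_1$ and $x_1\in B_2x_2$. The index $2$ is loose, and the coefficients of the equation $v_2-x_1=0$ show that it is binding. The pattern is not admissible, although each inclusion is monotone in its own unknown.

Prompted by the question about (1.1), we prove that admissibility is the exact condition. In particular, in infinite dimensions, if any process solves all solvable instances of a pattern weakly, then a Halpern process with predetermined coefficients solves them strongly. Since (1.1) uses the same operator twice, it needs a further construction. We give this in the last section and obtain the threshold $\gamma\lambda=1$. It follows that no change of algorithm can restore the main theorem of [1] under its stated hypotheses.

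## 2. Preliminaries

This section collects the tools for the main theorem. The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence.

Products of Hilbert spaces carry the usual Hilbert norm. For positive weights $d_j$, put $\|t\|_d^2=\sum_jd_j\|t_j\|^2$. Real matrices act on $H^m$ in the natural way. An inequality between quadratic forms on a subspace $V$ remains true on $V(H)=V\otimes H$, by expansion in an orthonormal basis.

For $z=(x,v)$, put $s=x+v$ and $t=x-v$, and write $z=[s,t]$. This change of coordinates preserves orthogonality. Define
$$q_j(z)=\|s_j\|^2-\|t_j\|^2=4\langle x_j,v_j\rangle .$$
If $z\in L(E)$ and $z'\in L(E')$, then $z\oplus z'\in L(E\oplus E')$ and
$$q_j(z\oplus z')=q_j(z)+q_j(z').\tag{2.1}$$

**Lemma 2.1.** [14], [15, Corollary 10.c] *The formula $T=2R_1^B-I$ is a bijection between maximal monotone operators and nonexpansive mappings on $H$, and $v\in Bx$ if and only if $x-v=T(x+v)$. If $T$ is a gradient, then $B$ is the subdifferential of a proper, convex and lower semicontinuous function.*

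Given an instance, put $T_j=2R_1^{B_j}-I$ and $Ts=(T_js_j)_j$. The *residual* of $z=[s,t]\in L(H)$ is
$$\operatorname{res}(z)=\|Ts-t\|.$$
It vanishes exactly at the solutions of (1.2).

**Lemma 2.2.** [10, Chapters 2, 6 and 7] *A semialgebraic family of nonempty subsets of $\mathbb R^m$, indexed by $\eta\in(0,1)$, has a semialgebraic selection. Every semialgebraic function $f:(0,1)\to\mathbb R$ is $C^1$ near $0$ and satisfies $|f(\eta)|+|f'(\eta)|\le\eta^{-\kappa}$ there, for some $\kappa\geq 1$.*

A *tree* is a set of finite sequences of natural numbers that is closed under taking initial segments. A *branch* is an infinite sequence $b$ whose initial segments $b|k$ all belong to the tree. Trees form a compact metrizable space in the product topology. The next fact is known in descriptive set theory, and we recall its derivation.

**Lemma 2.3.** *Let $\mathcal G$ be a Borel set of trees, each of which has a branch. Then some tree with exactly one branch lies outside $\mathcal G$.*

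*Proof.* Suppose not, and let $A\subset2^{\mathbb N}$ be Borel. By [13, Theorem 13.7], there is a continuous bijection $f$ from a closed set $F\subset\mathbb N^{\mathbb N}$ onto $A$. The tree
$$\mathcal T_y=\{b|k:\ b\in F,\ k\ge0,\ f(b)|k=y|k\}$$
depends continuously on $y\in2^{\mathbb N}$, and its set of branches is $f^{-1}(y)$. Hence $A=\{y:\mathcal T_y\in\mathcal G\}$. The Borel rank of every $A$ is therefore bounded by that of $\mathcal G$. This is impossible, since the Borel hierarchy of $2^{\mathbb N}$ does not collapse [13, Theorem 22.4]. □

The next two lemmas describe admissible patterns. Their separation arguments are of the kind used for diagonal stability in [5].

**Lemma 2.4.** *Suppose that $L$ has no loose index.*

(1) *$L=\{[Mt,t]:t\in V\}$ for some subspace $V\subset\mathbb R^m$ and some matrix $M$.*

(2) *For every $\eta>0$ there is $d\in[1,\infty)^m$ such that*
$$\|Mt\|_d^2-\eta^2\|Mt\|^2\le\|t\|_d^2,\qquad t\in V.\tag{2.2}$$

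(3) *For any instance, if $z^n\in L(H)$, $z^n\rightharpoonup z$ and $\operatorname{res}(z^n)\to0$, then $z$ is a solution.*

*Proof.* (1) If $[s,0]\in L$, then $q_j=s_j^2\ge0$ for all $j$. Hence $s=0$.

(2) Let $\mathcal C$ be the convex hull of the vectors $(q_j([Mt,t]))_j$ with $t\in V$ and $\|t\|\le1$. It is compact, and (2.1) shows that $\mathcal C\cap[0,\infty)^m=\{0\}$. Strict separation gives $p\in\mathbb R^m$ with
$$0\le\max_{c\in\mathcal C}\langle p,c\rangle<\inf\Big\{\langle p,c\rangle:\ c\ge0,\ \sum_jc_j\ge\eta^2\Big\}.$$
Thus all $p_j$ are positive, and the infimum equals $\eta^2\min_j p_j$. With $d'=p/\min_j p_j$, we obtain on $L$
$$\sum_jd'_jq_j\le\eta^2\|t\|^2=\eta^2\|Mt\|^2-\eta^2\sum_jq_j.$$
Take $d_j=d'_j+\eta^2$.

(3) Write $z^n=[s^n,t^n]$ and $z=[s,t]$. Embed the span of the components of $z^n-z$ isometrically in $\mathbb R^{2m}$. Along a subsequence, the images converge to some $\zeta\in L(\mathbb R^{2m})$. We have $\|t^n_j-T_js_j\|\le\|s^n_j-s_j\|+o(1)$, while weak convergence gives
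$$\|t^n_j-T_js_j\|^2=\|t^n_j-t_j\|^2+\|t_j-T_js_j\|^2+o(1).$$
Hence $q_j(\zeta)\ge\|t_j-T_js_j\|^2$ for all $j$. Since no index is loose, every $q_j(\zeta)$ is zero. □

**Lemma 2.5.** *Let $L$ be admissible, let $U$ be its set of loose indices, and let $S$ be the complement of $U$. Then the projection $L_S$ of $L$ onto the coordinates in $S$ has no loose index. Write $L_S=\{[M\tau,\tau]:\tau\in V\}$. There are matrices $G,Q$ such that $Q$ is a strict contraction for a weighted norm on $\mathbb R^U$ and*
$$[(M\tau,\ G\tau+Qt),\ (\tau,\ t)]\in L,\qquad\tau\in V,\ t\in\mathbb R^U.\tag{2.3}$$

*Proof.* By (2.1), there is $z^0\in L(E_0)$ with all $q_j(z^0)\ge0$ and with $q_j(z^0)>0$ on $U$. Suppose that $z\in L(E)$ satisfies $q_j(z)\ge0$ on $S$. For large $\rho$, all the numbers $q_j(z\oplus\rho z^0)$ are nonnegative. Therefore $q_j(z)=0$ on $S$, which proves the first assertion.

Put
$$L^U=\{z_U:z\in L,\ z_S=0\},\qquad W=\{w_U:w\in L^\perp\}.$$
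Then $L^U=W^\perp$. We claim that an element of $W(E)$ with $q_j\le0$ for all $j\in U$ is zero. Lift it to $w=[a,b]\in L^\perp(E)$. The vector $[a_S,-M^\top a_S]$, extended by zero on $U$, belongs to $L^\perp(E)$. After subtracting it, we may assume that $a_S=0$. Now $q_j(w)\le0$ for every $j$. No index of $U$ is binding, so $w_U=0$.

Suppose that $W\neq\{0\}$. By the claim and (2.1), the compact convex hull of
$$\{(q_j(w))_{j\in U}:w\in W,\ \|w\|=1\}$$
misses $(-\infty,0]^U$. Separation gives $c\ge0$ with $\sum c_jq_j>0$ on the unit sphere of $W$. By compactness, we may take all $c_j>0$, and there is $\vartheta<1$ with
$$\|b\|_c\le\vartheta\|a\|_c,\qquad[a,b]\in W.$$
This also holds trivially when $W=\{0\}$.

Thus $b$ is a linear function of $a$ on $W$. Extend this function by zero on the $c$-orthogonal complement of its domain, and write it as $b=-Q^\top a$. Then $Q$ has norm at most $\vartheta$ for the dual weights $1/c_j$. Moreover, $[Qt,t]\in W^\perp=L^U$ for all $t$.

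Finally, lift $\tau\mapsto[M\tau,\tau]$ linearly to $L$, with $U$-part $[s(\tau),t(\tau)]$. Then $G\tau=s(\tau)-Qt(\tau)$ gives (2.3). □

For a Hilbert space $X$, let $\mathcal X_\Lambda$ be the set of $C^2$ functions $\chi:X\to[0,1]$ with $\|\nabla^2\chi\|\le\Lambda$. Taylor's formula at $\xi-\nabla\chi(\xi)/\Lambda$ gives the standard inequality
$$\|\nabla\chi(\xi)\|^2\le2\Lambda\chi(\xi).\tag{2.4}$$
We call $(\chi(\xi),\nabla\chi(\xi))$ the *jet* of $\chi$ at $\xi$.

Fix a smooth function $\theta(\xi)=\theta_0(\|\xi\|^2)$ with values in $[0,1]$, equal to $1$ for $\|\xi\|\le1/2$ and to $0$ for $\|\xi\|\ge1$. Its first two derivatives have bounds independent of the space.

**Lemma 2.6.** *For $X=\ell^2$ and some $\Lambda$, one can assign a function $\chi_{\mathcal T}\in\mathcal X_\Lambda$ to every tree $\mathcal T$ so that:*

(1) *the jet of $\chi_{\mathcal T}$ at $\xi$ is continuous in $(\mathcal T,\xi)$;*

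(2) *the zeros of $\chi_{\mathcal T}$ lie in the unit ball and correspond bijectively to the branches of $\mathcal T$;*

(3) *if $\mathcal T$ contains arbitrarily long sequences, the infimum of $\chi_{\mathcal T}$ on the unit ball is $0$;*

(4) *for each $\xi$, the space of trees splits into countably many closed sets on which the jet at $\xi$ is constant. Each such jet is either zero or the jet at $\xi$ of $\chi_{\mathcal T'}$ for a finite tree $\mathcal T'$.*

*Proof.* Index an orthonormal basis $(e_\sigma)$ by the nonempty finite sequences, and put $r_k=8^{-k}$. Set
$$c_\emptyset=0,\qquad c_\sigma=c_{\sigma^-}+2r_{|\sigma|}e_\sigma,$$
where $\sigma^-$ is $\sigma$ without its last term. Let $D_\sigma$ be the closed ball with centre $c_\sigma$ and radius $r_{|\sigma|}$, and let $\theta_\sigma(\xi)=\theta((\xi-c_\sigma)/r_{|\sigma|})$.

Since $3r_{k+1}<r_k/2$, we have $D_\sigma\subset D_{\sigma^-}$ and $\theta_{\sigma^-}=1$ on $D_\sigma$. Distinct balls of level $k$ are at distance at least $(2\sqrt2-2)r_k$. Define
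$$\chi_{\mathcal T}=1-\sum_{\sigma\in\mathcal T}\big(r_{|\sigma|}^3-r_{|\sigma|+1}^3\big)\theta_\sigma .$$
The sum over level $k$ and its first two derivatives are $O(r_k)$, uniformly in $\mathcal T$ and $\xi$. Hence $\chi_{\mathcal T}\in\mathcal X_\Lambda$ for a fixed $\Lambda$. Near each point, each level has at most one nonzero term. This proves (1).

The sequences $\sigma$ with $\xi\in D_\sigma$ form a chain $C(\xi)$. The jet at $\xi$ depends only on $\mathcal T\cap C(\xi)$, which is one of the countably many initial parts of that chain. If this part has $k<\infty$ elements, it is a finite tree and $\chi_{\mathcal T}(\xi)\ge r_k^3$. If it is infinite, the sum telescopes and the jet is zero. This proves (4).

Along each branch, the nested balls meet in exactly one point, which gives (2). Finally, $\chi_{\mathcal T}(c_\sigma)\le r_{|\sigma|+1}^3$ for $\sigma\in\mathcal T$, which gives (3). □

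**Definition 2.7.** A family of instances indexed by $\chi\in\mathcal X_\Lambda$ is *local* if it has the following property. To each query and each $x\in H$ there corresponds a *test point* $\xi\in X$, such that whether $x$ is the answer depends only on the jet of $\chi$ at $\xi$.

**Lemma 2.8.** *Consider a local family, with $X$ and $\Lambda$ as in Lemma 2.6. Run any process on it, and let $\xi^n\in\ell^2$ be any function of the first $n$ answers. Then there is a tree $\mathcal T$ with exactly one branch for which $\{\xi^n\}$ does not converge weakly to the zero of $\chi_{\mathcal T}$.*

*Proof.* Fix a query. By locality and Lemma 2.6(4), its answer for $\chi_{\mathcal T}$ is also its answer for the zero function or for the function of some finite tree. Hence there are only countably many possible answers. By the same two facts, each answer is given on a Borel set of trees.

Induction shows that there are countably many possible lists of the first $n$ answers, each occurring on a Borel set. Thus $\mathcal T\mapsto\xi^n(\mathcal T)$ is Borel.

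Weak convergence in $\ell^2$ means boundedness together with convergence of each coordinate. It therefore occurs on a Borel set of trees, and the limit is a Borel function there. By Lemma 2.6(1), the set $\mathcal G$ of trees for which the limit exists and is a zero of $\chi_{\mathcal T}$ is Borel. Every tree in $\mathcal G$ has a branch, so Lemma 2.3 applies. □

## 3. Main Result

**Theorem 3.1.** *Let $L\subset\mathbb R^m\times\mathbb R^m$ be a pattern.*

**(A)** *Suppose that $L$ is admissible. Then there are real $m\times m$ matrices $M_n,P_n$, numbers $\beta_{n,j}\in[0,1)$ and constants $C,\alpha>0$, depending only on $L$, with the following property. For every real Hilbert space $H$, every instance with a solution $z^*$, and every $u\in H^m$, the sequence generated by $t^0=u$ and*
$$\begin{cases}s^n=M_nt^n;\\ z^n=[s^n,\ P_nt^n];\\ t^{n+1}_j=\beta_{n,j}u_j+(1-\beta_{n,j})\big(2R_1^{B_j}-I\big)s^n_j,\quad j=1,\dots,m,\end{cases}\tag{3.1}$$
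*satisfies $z^n\in L(H)$, and $\{z^n\}$ converges strongly to a solution of (1.2). Moreover, with $\Delta=\|u\|+\|z^*\|$,*
$$\|z^n\|\le C\Delta,\qquad\operatorname{res}(z^n)\le C\Delta(n+1)^{-\alpha}.\tag{3.2}$$

**(B)** *Suppose that $L$ is not admissible. Then the following statements hold, with instances in which every $B_j$ is a subdifferential.*

(i) *If $\dim H=\infty$, then for every process there is a solvable instance on which $\{z^n\}$ does not converge weakly to a solution.*

(ii) *If $\dim H=\infty$, then some instance has no solution but has a bounded sequence in $L(H)$ whose residuals tend to $0$.*

(iii) *For every $\rho>0$ there is $\epsilon=\epsilon(L,\rho)>0$ with the following property. Let $H=\mathbb R^N$ with $N\ge4m$, and put $k=\lfloor N/(2m)\rfloor-1$. For every process and every $n<2^k-1$, there is an instance with a solution of norm at most $1$ on which $\|z^n\|>\rho$ or $\operatorname{res}(z^n)\ge\epsilon$.*

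*Proof.* **CASE 1: $L$ is admissible.** We follow a slowly varying regularization path, an idea that goes back to Browder [7], Halpern [11] and Bruck [8]. Here the norm also varies, and each operator has its own anchoring weight. The letter $C$ denotes constants depending only on $L$.

Take $S,U,V,M,G,Q$ from Lemma 2.5. In Steps 1–3 we work only with the coordinates in $S$, and we omit that subscript. These steps are void if $S=\emptyset$. The set
$$\Gamma=\{p\in V(H):TMp=p\}$$
contains a point of norm at most $C\Delta$, obtained from $z^*$.

*Step 1. A family of contractions.* The pairs $(\eta,d)$ satisfying (2.2) with $d\in[1,\infty)^S$ form a semialgebraic set. Choose $d=d(\eta)$ semialgebraically. Let $\Pi=\Pi(\eta)$ be the $d$-orthogonal projection onto $V$, and put
$$\beta_j=\frac{\eta}{d_j+\eta}.$$
By Lemma 2.2, there are $\kappa\ge1$ and $\eta_0\in(0,1/4]$ with $4\eta_0\|M\|^2\le1$, such that these functions are $C^1$ on $(0,\eta_0]$ and
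$$d_j,\ |d_j'|,\ |\beta_j'|,\ \|\Pi'\|\le\eta^{-\kappa}.\tag{3.3}$$
For $\eta\le\eta_0$, define
$$F_\eta(t)_j=\beta_ju_j+(1-\beta_j)T_j\big((M\Pi t)_j\big).$$
We have
$$d_j(1-\beta_j)^2\le d_j-\eta/2\le(1-\eta^{\kappa+1}/4)(d_j-\eta^2).$$
By (2.2), it follows that $F_\eta$ is a contraction for $\|\cdot\|_d$ with constant $1-\eta^{\kappa+1}/8$. Its fixed point $y=y_\eta$ satisfies
$$T_j\big((M\Pi y)_j\big)=y_j+\frac{\eta}{d_j}(y_j-u_j).\tag{3.4}$$

*Step 2. Convergence of the path.* Let $p\in\Gamma$. Subtract $T_j((Mp)_j)=p_j$ from (3.4), take squared norms, and sum with weights $d_j$. Nonexpansiveness and (2.2) give
$$\begin{aligned}\|y-p\|_d^2+2\eta\langle y-u,y-p\rangle&\le\|M(\Pi y-p)\|_d^2\\&\le\|\Pi y-p\|_d^2+\eta^2\|M\|^2\|\Pi y-p\|^2.\end{aligned}$$
Put $r=\|y-\Pi y\|$. Then $\|y-p\|_d^2-\|\Pi y-p\|_d^2\ge r^2$ and $\|\Pi y-p\|^2\le2r^2+2\|y-p\|^2$. Hence
$$\tfrac12r^2+2\eta\langle y-u,y-p\rangle\le2\eta^2\|M\|^2\|y-p\|^2\le\tfrac\eta2\|y-p\|^2.\tag{3.5}$$
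It follows that
$$\tfrac12r^2+\tfrac32\eta\|y-p\|^2\le2\eta\|u-p\|\,\|y-p\|.$$
Together with (3.4), this yields
$$\|y\|\le C\Delta,\qquad\|y-\Pi y\|+\|TM\Pi y-\Pi y\|\le C\Delta\sqrt\eta.\tag{3.6}$$

Suppose that $y_\eta\rightharpoonup\bar p$ along a sequence $\eta\to0$. By (3.6) and Lemma 2.4(3), $\bar p\in\Gamma$. Taking $p=\bar p$ in (3.5), we get along that sequence
$$\|y_\eta-\bar p\|^2\le\langle u-\bar p,y_\eta-\bar p\rangle+o(1)\to0.$$
Dividing (3.5) by $\eta$ and passing to the limit gives $\langle\bar p-u,\bar p-p\rangle\le0$ for all $p\in\Gamma$. At most one point of $\Gamma$ has this property. Therefore $y_\eta\to\bar p$ as $\eta\to0$.

*Step 3. Following the path.* Put
$$\eta_n=\eta_0(n+1)^{-1/(5\kappa+3)},\qquad\nu_n=\eta_n^{\kappa+1}.$$
Write $F_n,\Pi_n,y_n,\|\cdot\|_n$ for the objects belonging to $\eta_n$. Define $t^{n+1}=F_n(t^n)$ and $\tau^n=\Pi_nt^n$.

By (3.3), each of $d_j,\beta_j,\Pi$ changes between steps $n$ and $n+1$ by at most
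$$\delta_n=(\eta_n-\eta_{n+1})\eta_{n+1}^{-\kappa}\le C\eta_n^{4\kappa+3}.$$
Hence $\|\cdot\|_{n+1}\le(1+\delta_n)\|\cdot\|_n$. Also, by (3.6),
$$\|F_{n+1}y_n-y_n\|=\|F_{n+1}y_n-F_ny_n\|\le C\Delta\delta_n.$$
The contraction estimate now gives
$$\|y_{n+1}-y_n\|_{n+1}\le8\nu_{n+1}^{-1}\eta_{n+1}^{-\kappa}\,C\Delta\delta_n\le C\Delta\nu_n^2.\tag{3.7}$$
Thus $e_n=\|t^n-y_n\|_n/\nu_n$ satisfies $e_0\le C\Delta$ and
$$e_{n+1}\le\frac{\nu_n}{\nu_{n+1}}(1+\delta_n)\Big(1-\frac{\nu_n}8\Big)e_n+C\Delta\nu_n.$$
Both $\delta_n$ and $\nu_n/\nu_{n+1}-1$ are $o(\nu_n)$. Beyond an index depending only on $L$, the coefficient of $e_n$ is therefore at most $1-\nu_n/16$. By induction, $e_n\le C\Delta$ for all $n$.

Since $\|\tau^n-\Pi_ny_n\|\le\|t^n-y_n\|_n\le C\Delta\nu_n$, we conclude from (3.6) and (3.7) that $\tau^n\to\bar p$ and
$$\|\tau^n\|\le C\Delta,\qquad\|TM\tau^n-\tau^n\|+\|\tau^{n+1}-\tau^n\|\le C\Delta\sqrt{\eta_n}.\tag{3.8}$$

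*Step 4. The loose coordinates.* For $j\in U$, take $\beta_{n,j}=0$. Define
$$t_U^{n+1}=\Theta_{\tau^n}(t_U^n),\qquad\Theta_\tau(t)=T_U(G\tau+Qt).$$
In the weighted norm of Lemma 2.5, $\Theta_\tau(t)$ is a $\vartheta$-contraction in $t$, with $\vartheta<1$, and is Lipschitz in $\tau$. Moreover, $\|T_U0\|\le C\Delta$ because $z^*$ is a solution. Hence $\|t_U^n\|\le C\Delta$, and $t_U^n$ converges to the fixed point of $\Theta_{\bar p}$.

The weighted norms $b_n$ of $t_U^{n+1}-t_U^n$ satisfy
$$b_{n+1}\le\vartheta b_n+C\Delta\sqrt{\eta_n}.$$
As $\eta_{n+1}/\eta_n\to1$, we get $b_n\le C\Delta\sqrt{\eta_n}$. Finally, put
$$z^n=[(M\tau^n,\ G\tau^n+Qt_U^n),\ (\tau^n,\ t_U^n)].$$
This is a process of the form (3.1), and $z^n\in L(H)$ by (2.3). The sequence converges strongly, and
$$\operatorname{res}(z^n)^2=\|T_SM\tau^n-\tau^n\|^2+\|t_U^{n+1}-t_U^n\|^2\le C\Delta^2\eta_n.$$
This proves (A), with $\alpha=1/(10\kappa+6)$. If $S=\emptyset$, the residual decreases geometrically and any $\alpha$ will do.

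**CASE 2: some index $i$ is both loose and binding.** We encode the zeros of an arbitrary $\chi\in\mathcal X_\Lambda$ in an instance. Looseness leaves room to perturb the $i$-th operator, and the binding property forces the perturbation to vanish at every solution.

*Step 1. A linear instance.* Let $E=\mathbb R^{2m}$. There are $\bar z=[\bar s,\bar t]\in L(E)$ and $[a,b]\in L^\perp(E)$ such that
$$\|\bar t_j\|\le\|\bar s_j\|,\quad\|a_j\|\le\|b_j\|\quad(1\le j\le m),\qquad\|\bar t_i\|<\|\bar s_i\|=1,\quad b_i\ne0.$$
Using multiples of reflections, choose symmetric operators $A_j',A_j''$ on $E$, of norm at most $1$, with
$$A_j'\bar s_j=\bar t_j,\qquad A_j''b_j=-a_j,\qquad\|A_i'\|<1.$$

Let $X=\ell^2$ for (i) and (ii), and let $X=\mathbb R^k$ for (iii). Write
$$H=(E\otimes X)\oplus E\oplus H_1,\qquad A_j=(A_j'\otimes I)\oplus A_j''\oplus0.$$
We regard $a_j$ and $b_j$ as elements of the second summand. For $\xi\in X$, put $\iota\xi=\bar z\otimes\xi\in L(H)$. Define $\pi:H\to X$ by requiring $\bar s_i\otimes\pi y$ to be the orthogonal projection of $y$ onto $\bar s_i\otimes X$.

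*Step 2. The perturbation.* Choose a unit eigenvector $e$ of $A_i''$ with $\langle b_i,e\rangle\ne0$. Choose $\varsigma=\pm1$ so that $\varsigma\langle A_i''e,e\rangle\ge0$. With $\varphi(r)=\tanh(1+r)$ and $r_-=\max\{-r,0\}$, define
$$\Psi(r,\xi)=-r_-^2+\varphi(r)\chi(\xi),$$
$$\Phi(y)=\tfrac12\langle A_iy,y\rangle+\varsigma\varepsilon\,\Psi(\langle e,y\rangle,\pi y),\qquad\varepsilon=\min\Big\{\frac14,\frac{1-\|A_i'\|}{3\Lambda}\Big\}.$$
Put $T_i=\nabla\Phi$ and $T_j=A_j$ for $j\ne i$.

We check that $T_i$ is nonexpansive. We have $0<\varphi'\le1$ and $|\varphi''|\le1$. For $r>0$, we also have $\varphi''=-2\varphi\varphi'\le-(\varphi')^2$. Hence
$$-3\le\partial_r^2\Psi\le-(\varphi')^2\chi\qquad(r\ne0).$$
By (2.4), for every direction $(\dot r,\dot\xi)$,
$$|2\varphi'\dot r\langle\nabla\chi,\dot\xi\rangle|\le(\varphi')^2\chi\,\dot r^2+2\Lambda\|\dot\xi\|^2.$$
Consequently, the second derivative of $\Psi$ in that direction lies between
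$$-4\dot r^2-3\Lambda\|\dot\xi\|^2\quad\text{and}\quad3\Lambda\|\dot\xi\|^2.$$

Decompose $\dot y\in H$ orthogonally as $\dot y'+\dot re+\dot y''$, where $\dot y'$ is its component in $E\otimes X$. Then $\|\pi\dot y\|\le\|\dot y'\|$, and $\varsigma\langle A_i\dot y,\dot y\rangle$ lies between
$$-\|A_i'\|\|\dot y'\|^2-\|\dot y''\|^2\quad\text{and}\quad\|A_i'\|\|\dot y'\|^2+\dot r^2+\|\dot y''\|^2.$$
The choice of $\varepsilon$ gives $\|\nabla^2\Phi\|\le1$ off the hyperplane $e^\perp$. Since $\nabla\Phi$ is continuous, it is nonexpansive on $H$.

By Lemma 2.1, the mappings $T_j$ define an instance consisting of subdifferentials. This family is local. Indeed, $x$ answers the query $(j,\mu,y)$ exactly when $x-v=T_j(x+v)$ for $v=(y-x)/\mu$. Thus $\pi(x+v)$ is a test point.

*Step 3. Residuals.* Let $z=[s,t]\in L(H)$ and $r=\langle e,s_i\rangle$. Orthogonality to $[a,b]$ gives $\sum_j\langle b_j,t_j-A_js_j\rangle=0$. Therefore
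$$\sum_j\langle b_j,T_js_j-t_j\rangle=\langle b_i,T_is_i-A_is_i\rangle=\varsigma\varepsilon\langle b_i,e\rangle\big(2r_-+\varphi'(r)\chi(\pi s_i)\big).$$
With $c_0=\varepsilon|\langle b_i,e\rangle|/\|b\|>0$, we obtain
$$\operatorname{res}(z)\ge c_0\,\varphi'(\langle e,s_i\rangle)\,\chi(\pi s_i).\tag{3.9}$$
In the other direction, $A_j(\bar s_j\otimes\xi)=\bar t_j\otimes\xi$, so
$$\operatorname{res}(\iota\xi)=\varepsilon\|\nabla\Psi(0,\xi)\|\le\chi(\xi)+\sqrt{2\Lambda\chi(\xi)}.\tag{3.10}$$

*Step 4. Proof of (i) and (ii).* Given a process with outputs $z^n=[s^n,t^n]$, apply Lemma 2.8 to $\xi^n=\pi s_i^n$. The resulting function $\chi_{\mathcal T}$ has a zero, so its instance is solvable by (3.10). If $z^n$ converged weakly to a solution, then by (3.9) the points $\xi^n$ would converge weakly to a zero of $\chi_{\mathcal T}$. This contradicts the choice of $\mathcal T$ and proves (i).

For (ii), take the tree of strictly decreasing sequences. It has no branch but contains arbitrarily long sequences. The assertion follows from Lemma 2.6(2)–(3), (3.9) and (3.10).

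*Step 5. Proof of (iii).* We use the classical hidden-bump argument [16]; exponential bounds for Brouwer fixed points were obtained in [12]. By comparison of volumes, a maximal $1/2$-separated subset of the unit ball of $\mathbb R^k$ has at least $2^k$ points. For each such point $p$, put
$$\chi_p(\xi)=1-\theta\big(4(\|\bar z\|\xi-p)\big).$$
These functions belong to $\mathcal X_\Lambda$ for some $\Lambda$ independent of $k$. The instance for $\chi_p$ has the solution $\iota(p/\|\bar z\|)$, whose norm is at most $1$. The open balls
$$O_p=\{\xi:\ \|\,\|\bar z\|\xi-p\,\|<1/4\}$$
are disjoint, and $\chi_p$ has jet $(1,0)$ outside $O_p$.

Run the process for $n$ queries on the instance for $\chi\equiv1$. Since $n+1<2^k$, some $O_p$ contains neither $\pi s_i^n$ nor any of the $n$ test points. On the instance for $\chi_p$, the process receives the same answers and returns the same $z^n$. If $\|z^n\|\le\rho$, then (3.9) gives
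$$\operatorname{res}(z^n)\ge\epsilon:=c_0\min_{|r|\le2\rho}\varphi'(r)>0.\qquad\square$$

**Corollary 3.2.** *Let $H$ be infinite-dimensional. For a pattern $L$, the following are equivalent:*

(i) *$L$ is admissible;*

(ii) *a Halpern process (3.1) converges strongly to a solution on every solvable instance;*

(iii) *some process converges weakly to a solution on every solvable instance consisting of subdifferentials;*

(iv) *every instance that has a bounded sequence in $L(H)$ with residuals tending to $0$ has a solution.*

*Proof.* Only (i)$\Rightarrow$(iv) remains. By Lemmas 2.5 and 2.4(3), a weak cluster point of the $S$-parts is a solution $[Mp,p]$ for $L_S$. The fixed point of $\Theta_p$ extends it to a solution through (2.3). □

Recall that a square matrix $K$ is *irreducible* if its indices cannot be split into nonempty sets $S,U$ with $K_{SU}=0$.

**Corollary 3.3.** *Let $H$ be infinite-dimensional, and let $K$ be an irreducible real $m\times m$ matrix. Consider the pattern $v=-Kx$, that is, the system*
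$$0\in\sum_{l=1}^mK_{jl}x_l+B_jx_j,\qquad j=1,\dots,m.$$
*Some process converges weakly to a solution on every solvable instance if and only if $DK+K^\top D$ is positive semidefinite for some positive diagonal matrix $D$.*

*Proof.* If $D=\operatorname{diag}(d)$ exists, then $\sum d_jq_j\le0$ on $L$. Hence no index is loose.

Conversely, let $L$ be admissible. By (2.3), $\dim L^U\ge|U|$, which forces $K_{SU}=0$. Thus $S$ or $U$ is empty. If $S$ were empty, then $L=\{[Qt,t]\}$ by dimension, and no index would be loose. So $U=\emptyset$.

Divide the weights in (2.2) by their maximum, and pass to a subsequential limit as $\eta\to0$. This gives $d\ge0$, $d\neq0$, with $DK+K^\top D$ positive semidefinite. If $d_l=0$, the $l$-th diagonal entry of this matrix vanishes, and hence so does its $l$-th column. Thus $K_{jl}=0$ whenever $d_j>0=d_l$. Irreducibility gives $d>0$. □

**Remark 3.4.** For separable $H$, randomization does not overcome (B)(i). Suppose that the rule is a Borel function of the answers and of a random seed in a standard probability space. By Lemma 2.6(1), the answer has a closed graph as a function of the tree and the query, so it is Borel [13, Theorem 14.12]. The event that $\pi s_i^n$ converges weakly to a zero of $\chi_{\mathcal T}$ is then jointly Borel in the tree and the seed. The trees for which it has positive probability form a Borel set. Lemma 2.3 yields a solvable instance on which the process fails almost surely.

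**Conclusion.** For independent maximal monotone operators with scalar linear coupling, admissibility decides whether a convergent process exists in infinite dimensions. When one exists, a Halpern process suffices, with one resolvent evaluation per operator at each step. Systems in which one operator occupies several positions inherit part (A), but a negative result for them needs an additional argument. We now give that argument for (1.1).

## 4. Application to Monotone Yosida Variational Inclusion Problem

In this section, a process returns points of $H$. It may evaluate $g$ and the resolvents of $g$ and $B$. It may also evaluate $B$ itself when $B$ is single-valued.

**Theorem 4.1.** *Let $H$ be an infinite-dimensional real Hilbert space, and let $\gamma,\lambda>0$.*

(i) *Suppose that $\gamma\lambda\ge1$. Then a process obtained from (3.1) converges strongly to a solution of (1.1) whenever $g$ is continuous and $\gamma$-strongly monotone, $B$ is maximal monotone, and a solution exists.*

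(ii) *Suppose that $\gamma\lambda<1$, and let $g=\gamma I$. For every process, there is a convex function $h$ with bounded Lipschitz gradient $B=\nabla h$ such that (1.1) has exactly one solution and the process does not converge weakly to it.*

The condition in (i) makes the operator in (1.1) monotone. It is the analogue of the convexity condition for minimax-concave penalties [20]. The new assertion is (ii).

*Proof.* (i) Take $B_1=(g-\gamma I)/(2\gamma)$, so that $R_1^{B_1}y=R^g_{1/\gamma}(2y)$, and take $B_2=B_3=B$. Consider the pattern
$$x_1=x_2=x_3+\lambda v_3,\qquad\gamma x_1+2\gamma v_1+v_2-v_3=0.$$
The components $x_1$ of its solutions are exactly the solutions of (1.1). On this pattern,
$$2\gamma\langle x_1,v_1\rangle+\langle x_2,v_2\rangle+\langle x_3,v_3\rangle=-\gamma\|x_1\|^2+2\langle x_1,v_3\rangle-\lambda\|v_3\|^2\le0.$$
Hence no index is loose, and Theorem 3.1(A) applies.

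(ii) Replacing $(\gamma,B)$ by $(\lambda\gamma,\lambda B)$, we may assume that $\lambda=1$ and $0<\gamma<1$. We first build two convex functions, one for each occurrence of $B$, and then join them. Let $\chi\in\mathcal X_\Lambda$, with $\Lambda$ as in Lemma 2.6.

*Step 1. Two convex functions.* Let $Z=\ell^2\oplus L^2(0,1)$, with points $y=(\xi,\omega)$, and let $\tau$ denote the variable in $(0,1)$. Put
$$\delta=\frac{1-\gamma}4,\qquad c=\gamma+2\delta<1,\qquad\rho=\frac4\gamma.$$
Let $\psi_a$ be the convex function on $Z$, vanishing at $0$, whose gradient is the projection onto the closed ball of radius $a$ about $0$. Write $P=\nabla\psi_3$, and set
$$k_1=\frac c{1-c}\,\psi_{3(1-c)}.$$
Then $\nabla k_1(y)=cP(y/(1-c))$. Treating the cases $\|y\|\le3$ and $\|y\|>3$ separately, we find
$$\nabla k_1(y-cPy)=cPy,\quad\text{that is,}\quad Y_1^{\nabla k_1}=cP.\tag{4.1}$$

Let $A(\xi,\omega)=(2\delta\xi,\delta(1+\tau)\omega)$, so that $\delta I\le A\le I$. Define
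$$k_0(y)=\psi_{3\rho}(A^{1/2}y)-\delta\int_0^1\tau\Big[1-\tau+\varepsilon\,\theta\Big(\frac y{2\rho}\Big)\chi(\xi)\Big]\omega(\tau)\,d\tau.$$
For $\|y\|<3\rho$, the first term has Hessian $A$. The term containing $\varepsilon$ vanishes for $\|y\|\ge2\rho$, and its Hessian is $O(\varepsilon)$ uniformly in $\chi$. We may therefore fix $\varepsilon\in(0,1]$ such that $2\varepsilon\sqrt{2\Lambda}\le1$ and $k_0$ is convex for every $\chi$.

Both $k_0$ and $k_1$ vanish at $0$. Their gradients are Lipschitz and are bounded by a constant $K$ independent of $\chi$.

*Step 2. The reduced equation.* Let $\chi=\chi_{\mathcal T}$. We claim that the solutions of
$$\gamma y+\nabla k_0(y)-cPy=0\tag{4.2}$$
are exactly the points $(\xi,\omega)$ with $\chi(\xi)=0$ and $\omega(\tau)=-\tau$.

Since $\|\nabla k_0(0)\|\le2\delta\le1/2$, monotonicity shows that every solution satisfies $\gamma\|y\|\le7/2$. Thus $\|y\|<\rho$. Define $\nu$ by
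$$\delta(1+\nu)=c\min\{1,3/\|y\|\}-\gamma.$$
Then $\nu=1$ if $\|y\|\le3$, and $\nu<1$ otherwise. For $\|y\|<\rho$, equation (4.2) reads
$$(1-\nu)\xi=\varepsilon\nabla\chi(\xi)\int_0^1\tau\omega\,d\tau,\qquad(\tau-\nu)\omega(\tau)=\tau\big(1-\tau+\varepsilon\chi(\xi)\big).\tag{4.3}$$

If $\nu\le0$, then $|\omega|\le2$ almost everywhere, and $\|\xi\|\le1$ by (2.4). This gives $\|y\|<3$, a contradiction.

If $0<\nu<1$, the right side of the second equation is positive at $\tau=\nu$. Hence $\omega\notin L^2$, which is again impossible.

Therefore $\nu=1$ and
$$\omega(\tau)=-\tau-\varepsilon\chi(\xi)\frac{\tau}{1-\tau}.$$
This function belongs to $L^2$ only when $\chi(\xi)=0$. Conversely, if $\chi(\xi)=0$, then $\nabla\chi(\xi)=0$ and $\|\xi\|\le1$. The point $(\xi,-\tau)$ has norm less than $3$ and satisfies (4.3). The claim follows.

*Step 3. A single operator.* Write $H=Z\oplus\mathbb R\oplus H_1$. Our function will be independent of the last component. That component then vanishes at every solution, so we omit it.

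Choose a smooth convex function $\phi$ with $\phi(r)=0$ for $r\le-1$ and $\phi(r)=r$ for $r\ge1$. Put $D=1+(1+6K^2)/\gamma$, and define
$$w(y,r)=k_0(y)-k_1(y)+r+D,\qquad h(y,r)=k_1(y)+2Dr+\phi(w(y,r)).$$
The function $(a,b)\mapsto b+\phi(a-b)$ is convex and nondecreasing in each variable, so $h$ is convex. Its gradient
$$B(y,r)=\big(\phi'(w)\nabla k_0(y)+(1-\phi'(w))\nabla k_1(y),\ \ 2D+\phi'(w)\big)$$
is bounded and Lipschitz. Since $Y_1^B=B\circ R_1^B$, every solution of (1.1) lies in the region
$$\|y\|\le2K/\gamma,\qquad|r|\le1/\gamma.\tag{4.4}$$

Let $(y,r)$ be any point of this region, and put $(y',r')=R_1^B(y,r)$. Then $\|y'\|\le3K/\gamma$ and $r'\le1/\gamma-2D$. At both $y$ and $y'$, we have $|k_0-k_1|\le6K^2/\gamma$. Hence $w(y,r)\ge1$ and $w(y',r')\le-1$. In particular, $y'+\nabla k_1(y')=y$. By (4.1),
$$B(y,r)=(\nabla k_0(y),\,2D+1),\qquad Y_1^B(y,r)=(cPy,\,2D).$$
Thus, in the region (4.4), problem (1.1) is equivalent to (4.2) together with $r=-1/\gamma$. Every solution of (4.2) satisfies $\|y\|\le2K/\gamma$. The solution set of (1.1) is therefore
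$$\{(\xi,\,-\tau,\,-1/\gamma):\ \chi_{\mathcal T}(\xi)=0\}.$$

The value $B(x)$ depends on $\chi$ only through its jet at the $\ell^2$-component of $x$. Since $x=R^B_\mu y$ means $x+\mu B(x)=y$, the family is local for all permitted queries. Lemma 2.8, applied to the $\ell^2$-components of the outputs, completes the proof. □

**Remark 4.2.** The mapping $g=\gamma I$ in (ii) is $(1/\gamma)$-inverse strongly monotone, and the usual step restriction $\lambda<2/\gamma$ holds. With $f=0$, $T_i=I$ and $C=H$, the common solution problem of [1] reduces to (1.1). Hence Theorem 3.1 of [1] fails as stated, and its conclusion fails for every other process under the same hypotheses.
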